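# Planning for Reachability with Expected Conditional Distance: Optimal Time Exponents under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Svoboda, Bansal, and Chatterjee (2024) obtained PAC guarantees for reachability by placing a budget $\ell$ on the *expected conditional distance (ECD)* of a policy that may terminate at any time. Their learner finishes by planning in a known MDP, in time proportional to $\ell^7\varepsilon^{-10}$ for accuracy $\varepsilon$. We determine how far these two exponents can be lowered, assuming the Strong Exponential Time Hypothesis (SETH) and ignoring factors polynomial in the bit length of the input. We give (a) a deterministic algorithm with running time $\min\{(\ell/\varepsilon)^{1/3},\varepsilon^{-1/2}\}$ and (b) a lower bound showing that, under SETH, no smaller power of this quantity is possible. Under SETH, time $\ell^{\alpha}\varepsilon^{-\beta}$ with $\alpha,\beta\ge0$ is achievable exactly when $\beta\ge 1/3$ and $\alpha+2\beta\ge1$. We also show that, without termination, PAC learning is impossible and planning is NP-hard for bounded $\ell$ and constant $\varepsilon$.

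## 1. Introduction

Reachability specifications ask an agent to visit a target set eventually. They admit no Probably Approximately Correct (PAC) learning algorithm, because a transition too rare to observe can decide which policy is best (Yang et al., 2021; Alur et al., 2022).

Svoboda et al. (2024) avoid this obstacle with a budget that the user chooses. A run that reaches the target is charged its length, and any other run is charged nothing. The expected charge is the *expected conditional distance (ECD)*. The goal is to maximize the reachability probability over policies with ECD at most $\ell$, where a policy may terminate at any time.

Their learner estimates the environment and then solves this constrained problem in the estimate. The second step takes time $\mathcal O(n^4|A|\ell^7\varepsilon^{-10})$ for $n$ states (their Lemma 5.3). The dependence on $\ell$ matters, since their Lemma 4.1 shows that optimal policies can have exponentially large ECD.

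Standard tools give a first improvement. At most $\varepsilon$ of the success probability arrives after time $\ell/\varepsilon$, so Lagrangian relaxation and backward induction reduce the dependence to $\ell/\varepsilon$, up to logarithms. To go further, an algorithm must skip most time steps while still meeting the budget exactly.

We show that the right dependence is
$$R(\ell,\varepsilon)=\min\big\{(\ell/\varepsilon)^{1/3},\ \varepsilon^{-1/2}\big\}.$$
Let $L$ be the bit length of the input. We prove three results.

1. Under SETH, no algorithm solves the planning problem in time $L^{O(1)}R(\ell,\varepsilon)^{x}$ for a constant $x<1$. This holds with three actions, and even if only the value or only the first decision is required.
2. A deterministic algorithm solves it in time $L^{O(1)}R(\ell,\varepsilon)$.
3. If termination is not available, the problem is not PAC-learnable, and planning is NP-hard with $\ell\le2$ and $\varepsilon=1/4$.

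Under SETH, the achievable exponent pairs of $(\ell,1/\varepsilon)$ form a region with corners $(1/3,1/3)$ and $(0,1/2)$, compared with the original $(7,10)$. We do not optimize the polynomial in $L$.

**Outline.** Section 2 fixes notation and Section 3 states the planning problem. Section 4 proves the lower bound and Section 5 gives the algorithm. Appendix A treats MDPs without termination.

### 1.1. Related Work

The closest result is Lemma 5.3 of Svoboda et al. (2024). Later work extends ECD to learning in stochastic games (Asadi et al., 2026) and studies asymptotic guarantees for reachability (Palasamudram et al., 2026). We know of no earlier lower bound in $\ell$ and $\varepsilon$ for ECD planning, and of no earlier ECD planner that is sublinear in $1/\varepsilon$.

ECD is a *partial expectation* with unit weights. Partial and conditional expectations with binary weights have PSPACE-hard threshold problems (Baier et al., 2017; Piribauer & Baier, 2019). Exact finite-horizon planning with a binary horizon is EXPTIME-complete (Balaji et al., 2019). These results do not determine the cost of a given accuracy. Chatterjee et al. (2018) prove conditional lower bounds for qualitative planning in terms of the model size. Fearnley et al. (2010) use piecewise polynomials to improve the dependence on accuracy in continuous-time MDPs, with a number of pieces at least linear in the time bound.

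Several of our ingredients are classical. Encoding assignments by residues on cycles goes back to Stockmeyer & Meyer (1973); see also Blondel & Portier (2002). Restricting a linear program to polynomial value functions is due to Schweitzer & Seidmann (1985), and its dual is a moment relaxation of occupation measures (Lasserre et al., 2008). Smoothing by convolution is a standard tool for convex Bellman equations (Krylov, 2000). Mixing two Lagrangian solutions is due to Beutler & Ross (1985). The main new step in the algorithm is Lemma 5.5, which shows that smoothing in time has only a second-order effect on ECD.

## 2. Preliminaries

**Markov decision processes.** An MDP has a target set $T$, a set $S$ of $n$ non-target states, an initial state $s_0\in S$, and an action set $A$. Action $a$ in state $s$ moves to $s'\in S$ with probability $P(s,a,s')$ and enters $T$ with probability $p(s,a)$. Entering $T$ ends the run, which then *succeeds*. All input numbers are rationals written in binary.

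**Termination.** Following Svoboda et al. (2024, Section 5.2 and Appendix C), we assume an action $\bot\in A$ that ends the run without success. We write $P(s,\bot,\cdot)=0$ and $p(s,\bot)=0$.

**Policies.** Policies may depend on the history and use private randomness. Let $\tau$ be the time at which $T$ is entered, with $\tau=\infty$ if it never is. Write $\mathbb E[X;E]$ for the expectation of $X$ restricted to the event $E$. The reachability probability and the ECD of $\pi$ from $s$ are
$$J_s(\pi)=\Pr[\tau<\infty],\qquad C_s(\pi)=\mathbb E[\tau;\ \tau<\infty].$$
We omit the subscript for the initial state. Both quantities are linear under mixtures of policies.

**SETH.** The hypothesis states that for every $x<1$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $\mathcal O(2^{x\nu})$ (Impagliazzo & Paturi, 2001).

## 3. Planning with Expected Conditional Distance

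Let $\mathcal J^*(\ell)=\sup\{J(\pi): C(\pi)\le\ell\}$. A policy is *$\varepsilon$-optimal* if $C(\pi)\le\ell$ and $J(\pi)\ge\mathcal J^*(\ell)-\varepsilon$.

**Definition 3.1** (ECD planning)**.** The input is an MDP, a budget $\ell\ge1$, and an accuracy $0<\varepsilon\le1/2$, of total bit length $L$. The output is a number within $\varepsilon$ of $\mathcal J^*(\ell)$ and a description of an $\varepsilon$-optimal policy, including the distribution of its first action. A pair $\alpha,\beta\ge0$ is *achievable* if the problem can be solved in time $L^{O(1)}\ell^\alpha\varepsilon^{-\beta}$.

Both of our bounds use the Lagrangian values
$$V_h(s)=\sup_\pi\big(hJ_s(\pi)-C_s(\pi)\big)=\sup_\pi\mathbb E[h-\tau;\ \tau<\infty],\qquad h\in\mathbb R .$$

**Lemma 3.2.** *The supremum is attained. The function $h\mapsto V_h(s)$ is convex, vanishes for $h\le1$, and has right derivative $V'_h(s)\in[0,1]$. For all $H>0$,*
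$$\mathcal J^*(\ell)\le\big(\ell+V_H(s_0)\big)/H.\tag{1}$$

*Proof.* Success after time $h$ has negative reward, so it is best to terminate by then. The problem therefore has a finite horizon and an optimal policy, and its value is $0$ for $h\le1$. The function is a supremum of affine functions with slopes in $[0,1]$. Finally, $C(\pi)\le\ell$ implies $HJ(\pi)-\ell\le V_H(s_0)$. □

**Key intuition.** A policy within budget succeeds after time $H$ with probability at most $\ell/H$. So about $\ell/H$ of slope is available to $V_h$ at this time scale, spread over $H$ steps. By convexity, oscillations from one step to the next have size about $\ell/H^2$. By (1), they affect $\mathcal J^*$ by about $\ell/H^3$. This suggests that individual time steps matter up to $H\approx(\ell/\varepsilon)^{1/3}$ and no further.

## 4. Lower Bound for Planning with ECD

**Key ideas.** We build a small Markov chain whose Lagrangian value is a smooth function plus a prescribed periodic signal. There is one chain for each clause, and its signal tells whether the assignment encoded by the remaining time satisfies the clause. The policy selects an assignment by choosing how long to wait. The waiting state is tuned so that waiting leaves the smooth part unchanged.

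For an integer $H\ge8$, put
$$\lambda=\tfrac1H,\qquad \rho=1-\lambda,\qquad \omega=\rho^H\in[\tfrac14,\tfrac1e],\qquad c=\tfrac12(H+1)(1-\omega)-\tfrac12H\omega .$$

**Lemma 4.1.** *Let $f_1,\dots,f_\mu:\mathbb N\to[0,1]$ be rational-valued, vanish at $0$ and $1$, and be periodic from $2$ on, with periods $Q_1,\dots,Q_\mu$. Let $\bar f$ be their average and $v=\max_{2\le h<H}\bar f(h)$. There is an MDP with three actions, $\mathcal O(\sum_iQ_i)$ states, and initial state $w$ such that:*

*(i) $V_H(w)=H\omega/2+\omega v/(16H)$.*

*(ii) For every $\hat c\in[c-\frac1{10},c-\frac1{20}]$, some policy attains $V_H(w)$ and has $J+C=\hat c$.*

*Proof.* For $t\ge1$ define
$$b_i(t)=\tfrac12+\tfrac1{16}\big(\rho^2f_i(t+1)-2\rho f_i(t)+f_i(t-1)\big)\in[0,1].$$
Chain $i$ has positions $t=1,2,\dots$. Under either action other than $\bot$, position $t$ moves to $t+1$ with probability $\rho$, to the target with probability $\lambda b_i(t)$, and to an absorbing sink otherwise. Since $b_i$ is periodic from $3$ on, $Q_i+2$ states suffice.

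In $w$, the actions *wait* and *jump* both lead to the target and to the sink with probability $\lambda/2$ each. With the remaining probability $\rho$, *wait* stays in $w$, while *jump* moves to position $1$ of a uniformly random chain.

Let $F(t)=\rho^t\bar f(t)$ for $t\ge0$ and $F(t)=0$ for $t<0$. If the policy jumps in step $d\ge1$ and never terminates, then for every $t\ge1$,
$$\Pr[\tau=t]=\tfrac{\lambda}{2}\rho^{t-1}+\tfrac{\lambda}{16}\rho^d\big(F(t-d+1)-2F(t-d)+F(t-d-1)\big).\tag{2}$$
We have $\sum_{t=1}^H(H-t)\lambda\rho^{t-1}=H\omega$. Summing the second differences twice gives
$$\sum_{t=1}^{H}(H-t)\Pr[\tau=t]=\frac{H\omega}2+\frac{\lambda}{16}\rho^dF(H-d).$$
The last term equals $\omega\bar f(H-d)/(16H)$ for $d\le H$. It is zero if the policy jumps later or never.

Every policy is a mixture of deterministic policies, and terminating cannot increase the left-hand side. This proves the upper bound in (i). It is attained by choosing $d$ with $2\le H-d<H$ and $\bar f(H-d)=v$, and terminating after step $t^*$, for either $t^*=H-1$ or $t^*=H$.

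Summing (2) shows that these two policies satisfy $|J-(1-\rho^{t^*})/2|\le\lambda\rho^{t^*}/16$. Both have $J+C=(H+1)J-V_H(w)$. Hence
$$t^*=H:\quad J+C\ge c-\frac{(H+2)\omega}{16H}\ge c-\frac1{20},$$
$$t^*=H-1:\quad J+C\le c-\frac{7\omega}{16}\cdot\frac{(H+1)\lambda}{\rho}\le c-\frac1{10}.$$
A mixture of the two proves (ii). □

**Theorem 4.2** (Lower bound for ECD planning)**.** *Assume SETH. For no constant $x<1$ can ECD planning be solved in time $L^{O(1)}R(\ell,\varepsilon)^x$. Every achievable pair satisfies $\beta\ge1/3$ and $\alpha+2\beta\ge1$. These statements hold for MDPs with three actions, even if the algorithm outputs only the value estimate or only the distribution of the first action.*

*Proof.* Fix $k$. Take a $k$-CNF formula with $\nu$ variables and $\mu=\nu^{O(k)}$ clauses, where $\nu$ is large.

*Encoding.* Let $b=\lceil2\log_2\nu\rceil$, and split the variables into $\lceil\nu/b\rceil$ groups of size at most $b$. Give each group its own prime in $(2^b,2^{b+1}]$. There are enough primes by the prime number theorem, and their product is $Q=2^{(1+o(1))\nu}$.

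An integer $h$ encodes the assignment in which each group reads the low-order bits of $h$ modulo its prime. By the Chinese remainder theorem, any $Q$ consecutive integers encode every assignment.

Set $H=8Q$. For $h\ge2$, let $f_i(h)$ indicate whether the assignment encoded by $h$ satisfies clause $i$. This function has a period of at most $(4\nu^2)^k$. Lemma 4.1 gives an MDP with initial state $w_1$ and parameter $v_1$. We have $v_1=1$ if the formula is satisfiable, and $v_1\le1-1/\mu$ otherwise.

Apply the lemma again to the single function that equals $v_0=1-1/(2\mu)$ from $2$ on. Call the resulting initial state $w_0$.

*The instance.* Repeated squaring with rounding gives polynomially many bits of $\omega$ in polynomial time. So we can compute a rational $\hat c\in[c-\frac1{10},c-\frac1{20}]$ of polynomial bit length. It satisfies $H/8\le\hat c\le H$. For any integer budget $\ell\in[1,Q]$, put
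$$q=\ell/\hat c\in[\ell/H,1],\qquad \varepsilon=\frac{\ell}{1024\,\mu H^3}.$$
In a new initial state $s_0$, action $i\in\{0,1\}$ leads to $w_i$ with probability $q$ and to the sink otherwise. The instance is built in time $\nu^{O(k)}$.

*Its value.* We have $V_{H+1}(s_0)=q\max_iV_H(w_i)$. Play the better first action and follow the policy of Lemma 4.1(ii). This attains $V_{H+1}(s_0)$ with ECD exactly $q\hat c=\ell$. Thus (1) is tight at $H+1$:
$$\mathcal J^*(\ell)=\frac1{H+1}\Big(\ell+\frac{qH\omega}2+\frac{q\omega}{16H}\max\{v_0,v_1\}\Big).$$
The satisfiable and unsatisfiable cases give two values that we can approximate in polynomial time. They differ by
$$g=\frac{q\omega}{32\mu H(H+1)}\ge4\varepsilon.$$
An estimate within $\varepsilon$ therefore decides satisfiability.

*Its first action.* An $\varepsilon$-optimal policy has $(H+1)J-C\ge V_{H+1}(s_0)-(H+1)\varepsilon$. Every first action other than the best one loses at least $(H+1)g$ in this objective. So the best action has probability at least $3/4$. It is action $1$ exactly when the formula is satisfiable.

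*Running time.* We have $R(\ell,\varepsilon)\le\nu^{O(k)}Q$. Moreover, $\ell^\alpha\varepsilon^{-\beta}$ is at most $\nu^{O(k)}Q^{3\beta}$ for $\ell=1$, and at most $\nu^{O(k)}Q^{\alpha+2\beta}$ for $\ell=Q$. If any claim failed, $k$-SAT would be solvable in time $\nu^{O(k)}Q^{x'}$ with $x'<1$ independent of $k$. This contradicts SETH. □

*Remark 4.3* (Range of the bound). As $\ell$ varies from $1$ to $Q$, the construction covers every regime $\ell=\varepsilon^{-a+o(1)}$ with $0\le a\le1/2$. It also shows, without SETH, that ECD planning with binary $\varepsilon$ is NP-hard for $\ell=1$.

The termination assumption cannot be removed from either positive result of Svoboda et al. (2024). Appendix A proves the following.

**Proposition 4.4.** *For MDPs that need not have a terminating action:*

*(a) No learning algorithm is PAC-MDP with ECD for $\ell=1$, even on four-state MDPs that have a policy of ECD $1/2$.*

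*(b) ECD planning is NP-hard with $\ell\le2$ and $\varepsilon=1/4$, even when a policy within budget is guaranteed to exist.*

## 5. Algorithm for Planning with ECD

The main work is the following lemma about a single Lagrange multiplier $H$. In this section, "poly" denotes a polynomial in the bit length of all inputs.

**Lemma 5.1** (Key lemma)**.** *Given rationals $H\ge1$ and $0<\xi<1$ and an integer $R\ge1$, one can compute in time $R\cdot\mathrm{poly}$ a policy $\pi$ and numbers $\hat J\in[0,1]$ and $\hat C\ge0$ such that*
$$|J(\pi)-\hat J|\le\xi,\qquad C(\pi)\le(1+\delta_H)\hat C+\xi,\qquad H\hat J-\hat C\ge V_H(s_0)-\xi .$$
*Here $\delta_H=0$ if $H\le R$, and $\delta_H=R^{-2}$ otherwise.*

Section 5.1 solves a relaxation on long blocks of time. Section 5.2 turns its solution into a policy and proves the lemma. Section 5.3 searches for the multiplier.

**Parameters.** Let $N$ be the least power of two with $N\ge H$. Let $D$ be the least integer with $52N^22^{-D}\le\xi$. Let $m$ be the least power of two with $m^2\ge2048\,nD^4R^2$, and put $\eta=4N2^{-D}$. Then
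$$13N\eta\le\xi,\qquad D\ge\max\{2,\ \log_2N,\ \ln(1+1/\eta)\},\qquad m\ge\max\{R,4D\}.$$

**Blocks.** Divide $[0,\min\{m,N\}]$ into blocks of length one. If $N\le m$, put $k=0$. Otherwise write $N=2^km$. For $j=1,\dots,k$, put $\Delta_j=2^{j-1}$ and divide $[m\Delta_j,2m\Delta_j]$ into $m$ blocks of length $\Delta_j$. The block boundaries are $0=b_0<\dots<b_K=N$, where $K\le m(k+1)=R\cdot\mathrm{poly}$.

### 5.1. Solving a relaxation

**Algorithm overview.** The occupation measure of a policy conserves probability at every time step. Within a block, we require only that the first $D$ moments of the conservation error vanish. This leaves $nD$ equations per block, whatever its length.

**Algorithm details.** A *flow* on a block $[b,b']$ consists of an input $y\in\mathbb R_{\ge0}^S$, an output $y'\in\mathbb R^S_{\ge0}$, and numbers $x_t(s,a)\ge0$ that vanish unless $b\le t<b'$. Its *residual* is
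$$r_t(s)=y(s)\mathbf 1[t=b]+\sum_{s',a}x_{t-1}(s',a)P(s',a,s)-\sum_ax_t(s,a)-y'(s)\mathbf 1[t=b'].$$
The flow is *weak* if $\sum_tt^ir_t(s)=0$ for all $s$ and all $0\le i<D$. Its success mass at time $t$ is $\sigma_t=\sum_{s,a}x_t(s,a)p(s,a)$. We write $\|\cdot\|$ for the sum of the absolute values of all entries.

**Lemma 5.2.** *A weak flow on a block of length $\Delta$ satisfies $\|y'\|+\sum_t\sigma_t\le\|y\|$, $\|x\|\le\Delta\|y\|$, and $\|r\|\le4\Delta\|y\|$. If $\Delta=1$, then $r=0$.*

*Proof.* Let $e_t=\sum_{s,a}x_t(s,a)(1-\sum_{s'}P(s,a,s'))\ge\sigma_t$. Sum the residual over states and test it against the polynomials $1$ and $t-b$. This gives
$$\|y\|=\|y'\|+\sum_te_t,\qquad \|x\|=\Delta\|y'\|+\sum_t(t-b+1)e_t .$$
The first two claims follow, and $\|r\|\le\|y\|+2\|x\|+\|y'\|$ gives the third. For $\Delta=1$, each $r(s)$ is supported on two points and has two vanishing moments, so it is zero. □

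A *weak plan* has one weak flow for each block. The first input is the unit mass at $s_0$, and each output is the next input. By Lemma 5.2, every input has mass at most one. Define
$$\tilde J=\sum_t\sigma_t\le1,\qquad\tilde C=\sum_t(t+1)\sigma_t.$$

**Theoretical guarantees.** We use the ellipsoid method in the following form (Grötschel et al., 1988, Theorem 6.4.9 and Lemma 6.5.15). Suppose a rational linear program has a finite optimum, polynomially many variables, an objective and individual constraints of polynomial bit length, and a polynomial-time routine that finds a violated constraint whenever one exists. Then an optimal solution and an optimal dual solution of polynomial support can be found in polynomial time.

**Lemma 5.3.** *A weak plan with $H\tilde J-\tilde C\ge V_H(s_0)-\eta$ can be computed in time $K\cdot\mathrm{poly}$. Each of its flows has a description of polynomial size.*

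*Proof.* Put $\zeta=\eta/(3nN^2)$ and $U_K=0$. For $i=K-1,\dots,0$ and each state $s^\circ$, maximize
$$\sum_t(H-t-1)\sigma_t+\langle y',U_{i+1}\rangle\tag{3}$$
over weak flows on $[b_i,b_{i+1}]$ whose input is the unit mass at $s^\circ$. Store a maximizer, and let $U_i(s^\circ)$ be the optimum rounded up to a multiple of $\zeta$.

The occupation measure of a policy has zero residual, so it is feasible. Since $V_{H-N}=0$, induction gives $U_i\ge V_{H-b_i}$. Lemma 5.2 shows that each program is bounded and that $0\le U_i\le N+K\zeta\le2N$.

The dual of (3) has $nD$ variables, namely the coefficients of polynomials $W_s$ of degree below $D$. It minimizes $W_{s^\circ}(b_i)$ subject to $W_s(b_{i+1})\ge U_{i+1}(s)$ and
$$W_s(t)\ge(H-t-1)p(s,a)+\sum_{s'}P(s,a,s')W_{s'}(t+1)$$
for all $s,a$ and all integers $t\in[b_i,b_{i+1})$.

For fixed $(s,a)$, a violated constraint is an integer in this interval at which a given polynomial of degree below $D$ is negative. If the polynomial is nonzero, locate its real roots to within one unit by Sturm sequences and bisection. It suffices to test the integers next to the roots and the first and last integers of the interval. This takes polynomial time, so the ellipsoid method returns a sparse maximizer of (3).

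Now assemble the plan forward in time. Given the input $y_i$ of block $i$, round it down to multiples of $\zeta$. Combine the stored flows with these rounded weights, and send the leftover mass to $\bot$ at time $b_i$. The result is a weak flow with input $y_i$. The rounding keeps all bit lengths polynomial. Its output $y_{i+1}$ satisfies
$$\sum_{b_i\le t<b_{i+1}}(H-t-1)\sigma_t+\langle y_{i+1},U_{i+1}\rangle\ge\langle y_i,U_i\rangle-\zeta-2nN\zeta .$$
Summing over the $K\le N$ blocks proves the claim. □

### 5.2. From the relaxation to a policy

**Algorithm description.** The policy follows the weak plan with a randomly shifted clock. It draws a new shift about once each time the elapsed time doubles.

Put $\theta_0=0$ and $\theta_{k+1}=N$. For $1\le j\le k$, the policy initially draws $\theta_j$ uniformly from the $m$ block boundaries in $[m\Delta_j,2m\Delta_j)$. *Phase $j$* consists of the blocks in $[\theta_j,\theta_{j+1}]$. They have length one if $j=0$, and length at most $2\Delta_j$ otherwise. Let $y^j$ be the input or output vector of the plan at the boundary $\theta_j$.

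Let $\kappa_0$ be the point mass at $0$, and put $w_0=0$. For $j\ge1$, let $\kappa_j$ be the law of a sum of $D$ independent uniform variables on $\{-4\Delta_j,\dots,4\Delta_j\}$. It has mean zero and support in $[-w_j,w_j]$, where $w_j=4D\Delta_j$. Note that $\sum_jw_j\le N$.

The policy starts by entering phase $0$. On entering phase $j$, it draws $u_j\sim\kappa_j$ and sets its clock to $c=\theta_j+u_j$. In state $s$, it chooses among the following options in proportion to their weights:

- Play $a$ and increase $c$ by one, with weight $\sum_{\theta_j\le t<\theta_{j+1}}\kappa_j(c-t)\,x_t(s,a)$.
- Exit to phase $j+1$ without taking a step, with weight $\kappa_j(c-\theta_{j+1})\,y^{j+1}(s)$.

It terminates if it exits phase $k$ or if all weights vanish. Only $\mathcal O(D)$ blocks contribute to a weight, and $\kappa_j$ can be evaluated by inclusion–exclusion. Hence the probabilities for each decision can be computed from the stored plan in polynomial time.

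**Theoretical guarantees.** Fix the boundaries $\theta=(\theta_j)$. Let $J_\theta$ and $C_\theta$ be the resulting reachability probability and ECD. Let $\mathcal S_j$ be the event of success in phase $j$ or later, and define
$$q_j=\sum_{t\ge m\Delta_j}\sigma_t,\qquad B_\theta=\sum_{j=1}^k\big|\mathbb E[u_j;\mathcal S_j]\big| .$$
The next lemma shows that the only significant error is $B_\theta$, the correlation between the shifts and success.

**Lemma 5.4.** *We have $|J_\theta-\tilde J|\le\eta$, $\ \Pr[\mathcal S_j]\le q_j+\eta$ for $1\le j\le k$, and $\ C_\theta\le\tilde C+B_\theta+3N\eta$.*

*Proof. Smoothing makes the residual small.* Fix a state $s$ and a block $[b,b']$ of length $\Delta$ in phase $j\ge1$. The polynomial $\sum_tr_t(s)Z^{t-b}$ has degree at most $\Delta$ and is divisible by $(1-Z)^D$.

Each division by $1-Z$ replaces the coefficients by at most $\Delta$ partial sums, so it multiplies the norm by at most $\Delta\le2\Delta_j$. The generating function of one uniform summand of $\kappa_j$, multiplied by $1-Z$, has norm $2/(8\Delta_j+1)$. Moving the $D$ factors $1-Z$ to the $D$ summands gives
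$$\|r*\kappa_j\|\le2^{-D}\|r\|.$$
The residuals in phase $0$ are zero. By Lemma 5.2, the smoothed residuals of all blocks have total norm at most $4N2^{-D}=\eta$.

*The policy follows the weights.* The policy defines a finite acyclic Markov chain on triples $(j,c,s)$. Let $e$ be its initial distribution and $M$ its substochastic transition matrix. Let $z$ list the total weight at each triple.

The inputs and outputs of adjacent blocks in a phase cancel. So, on each phase, $e+zM-z$ is the sum of the smoothed residuals of its blocks, and $\|e+zM-z\|\le\eta$. The true visiting probabilities satisfy $z^\circ=e+z^\circ M$. Therefore
$$z^\circ-z=(e+zM-z)(I-M)^{-1}.$$
Suppose that transitions carry rewards whose sum, along any path from any triple, has absolute value at most $X$. Then the expected total reward differs by at most $\eta X$ from the value computed with $z$ in place of $z^\circ$.

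Rewarding success, or success in phases $j$ and later, proves the first two claims. Next, reward success by the final clock value $c_{\rm fin}\in[0,2N]$. Since each $\kappa_j$ has mean zero,
$$\mathbb E[c_{\rm fin};\tau<\infty]\le\tilde C+2N\eta .$$

*Clock time and real time.* For $j<k$, let $u'_j$ be the clock at the exit from phase $j$, minus $\theta_{j+1}$. After this exit the clock is drawn afresh, so the probability of later success depends only on the current state. Reward the exit by $u'_j$ times that probability. Under the weights $z$ this reward has total zero, because $\kappa_j$ has mean zero. Hence $|\mathbb E[u'_j;\mathcal S_{j+1}]|\le w_j\eta$.

A run that succeeds in phase $i$ has
$$\tau=c_{\rm fin}-\sum_{j\le i}u_j+\sum_{j<i}u'_j .$$
Taking expectations proves the last claim. □

Bounding $|u_j|$ by $w_j$ would give a relative error of order $1/m$ in the ECD. We need order $1/m^2$. The gain comes from convexity: the success probability of a near-optimal policy is close to the slope of $V$, and this monotone slope usually changes little across a shift.

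**Lemma 5.5** (Second-order error)**.** *Averaged over the boundaries, $\mathbb E_\theta B_\theta\le R^{-2}\tilde C+8N\eta$.*

*Proof.* Assume $k\ge1$, since otherwise $B_\theta=0$. Fix $\theta$ and let $\Lambda=V_H(s_0)-(HJ_\theta-C_\theta)$. Lemmas 5.3 and 5.4 give
$$\Lambda\le B_\theta+5N\eta.\tag{4}$$

*Success probabilities are close to slopes.* Fix $j\ge1$, and let $\mathcal E_j$ be the event that phase $j$ is entered. On this event, let $s$ be the state and $\tau_j$ the real time at entry, and put $h=H-\tau_j$. We have $|\tau_j-\theta_j|\le\sum_{i<j}2w_i\le2w_j$.

Condition on the history up to and including the draw of $u_j$. Let $G$ and $C'$ be the reachability probability and the ECD of the continuation from $s$. Its loss is
$$\Gamma=V_h(s)-(hG-C')\ge0.$$
Switching to an optimal continuation would raise $HJ_\theta-C_\theta$ by $\mathbb E[\Gamma;\mathcal E_j]$. The result cannot exceed $V_H(s_0)$, so
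$$\mathbb E[\Gamma;\mathcal E_j]\le\Lambda.\tag{5}$$

Put $d=4kw_j$ and $g^\pm(s)=V'_{H-\theta_j\pm2d}(s)$. Evaluating the same continuation at the multipliers $h\pm d$ gives
$$V_{h\pm d}(s)\ge V_h(s)-\Gamma\pm dG.$$
Both $h-d$ and $h+d$ lie within $2d$ of $H-\theta_j$. By convexity,
$$g^-(s)-\Gamma/d\le G\le g^+(s)+\Gamma/d.\tag{6}$$

*Bounding the correlation.* Define
$$\psi_j(s)=\ln\frac{g^+(s)+\eta}{g^-(s)+\eta}\ge0,\qquad\Psi_j=\sum_s\psi_j(s).$$
Let $\gamma(s)=0$ if $\psi_j(s)>1/2$, and $\gamma(s)=g^-(s)$ otherwise. We claim that
$$|G-\gamma(s)|\le2\psi_j(s)G+\eta+2\Gamma/d.\tag{7}$$
In the first case this is immediate. In the second case, $e^{\psi_j}-1\le2\psi_j$ and (6) give
$$g^+-g^-\le2\psi_j(g^-+\eta)\le2\psi_jG+\Gamma/d+\eta.$$
Also $|G-g^-|\le g^+-g^-+\Gamma/d$ by (6), which proves (7).

The shift $u_j$ has mean zero and is independent of the earlier history. Thus $\mathbb E[u_j;\mathcal S_j]=\mathbb E[u_j(G-\gamma(s));\mathcal E_j]$. By (5), (7), and Lemma 5.4,
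$$\big|\mathbb E[u_j;\mathcal S_j]\big|\le2w_j\Psi_j(q_j+\eta)+w_j\eta+\frac{\Lambda}{2k}.$$
Sum over $j$, substitute (4), and move $B_\theta/2$ to the left:
$$B_\theta\le4\sum_{j=1}^kw_j\Psi_j(q_j+\eta)+7N\eta.\tag{8}$$

*Averaging.* The function $h\mapsto\ln(V'_h(s)+\eta)$ is nondecreasing, with total increase at most $\ln(1+1/\eta)\le D$. The number $\psi_j(s)$ is its increase over a window of length $4d=64kD\Delta_j$. The $m$ choices of $\theta_j$ move this window in steps of $\Delta_j$, so each increment is counted at most $64kD$ times. Since $k\le D$,
$$\mathbb E_\theta\Psi_j\le64nD^3/m.$$

The numbers $q_j$ do not depend on $\theta$. Geometric summation gives $\sum_jm\Delta_jq_j\le2\tilde C$ and $\sum_jm\Delta_j\le N$. With $w_j=4D\Delta_j$, inequality (8) yields
$$\mathbb E_\theta B_\theta\le\frac{1024\,nD^4}{m^2}(2\tilde C+N\eta)+7N\eta\le R^{-2}\tilde C+8N\eta.\qquad\square$$

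*Proof of Lemma 5.1.* Compute the plan of Lemma 5.3, and let $\pi$ be the policy above. Round each block's contribution to $\tilde J$ and $\tilde C$ down to a multiple of $\eta/N$. The sums $\hat J$ and $\hat C$ are then at most $\eta$ below $\tilde J$ and $\tilde C$. Lemmas 5.3–5.5 give
$$|J(\pi)-\hat J|\le2\eta,\qquad C(\pi)\le(1+R^{-2})\hat C+13N\eta,\qquad H\hat J-\hat C\ge V_H(s_0)-2N\eta .$$
If $H\le R$, then $N\le m$. In that case $k=0$ and $B_\theta=0$, so the term $R^{-2}\hat C$ is absent. Finally, $13N\eta\le\xi$. □

### 5.3. Final Algorithm

**Algorithm description.** Let $R$ be the least positive integer with $R^3\ge8\ell/\varepsilon$ or $R^2\ge8/\varepsilon$, and let $\xi=\varepsilon/16$. For a multiplier $H$, let $\pi_H,\hat J_H,\hat C_H$ be the output of Lemma 5.1. For $H=1$, use immediate termination with $\hat J_1=\hat C_1=0$. The number
$$C_H^+=(1+\delta_H)\hat C_H+\xi$$
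is an upper bound on $C(\pi_H)$, and $C_1^+\le\ell$.

1. If $C^+_H\le\ell$ for $H=4\ell/\varepsilon$, return $\pi_H$ and $\hat J_H$.
2. Otherwise, bisect $[1,4\ell/\varepsilon]$ while keeping endpoints $H_1<H_2$ with $C^+_{H_1}\le\ell<C^+_{H_2}$. Stop when $H_2-H_1\le\xi$. This does not require $C_H^+$ to be monotone.
3. Choose the two weights under which $C^+_{H_1}$ and $C^+_{H_2}$ average to $\ell$. Return the corresponding mixture of the policies and average of the estimates.

**Theorem 5.6.** *For MDPs with a terminating action, this deterministic algorithm solves ECD planning in time $L^{O(1)}\min\{(\ell/\varepsilon)^{1/3},\varepsilon^{-1/2}\}$.*

*Proof.* We have $R=\mathcal O(R(\ell,\varepsilon))$. The algorithm calls Lemma 5.1 $\mathcal O(\log(\ell/\varepsilon))$ times, on inputs of polynomial bit length. This gives the time bound. The returned policy $\pi$ has $C(\pi)\le\ell$ by construction.

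If the algorithm stops in step 1, then Lemma 5.1 and (1) give
$$J(\pi)\ge V_H(s_0)/H-2\xi\ge\mathcal J^*(\ell)-\varepsilon/4-2\xi.$$

Otherwise put $H=H_2$. We have $\delta_{H_1}\le\delta_H$ and $V_{H_1}(s_0)\ge V_H(s_0)-\xi$. So for $i=1,2$, Lemma 5.1 gives
$$HJ(\pi_{H_i})-C^+_{H_i}\ge V_H(s_0)-\delta_H\hat C_{H_i}-4H\xi .$$
Since $V\ge0$, the same lemma gives $\hat C_{H_i}\le H_i\hat J_{H_i}+\xi\le2H$. Also $\hat C_{H_i}\le C^+_{H_i}$. Hence the weighted average of the $\hat C_{H_i}$ is at most $\min\{\ell,2H\}$. Average the two inequalities, divide by $H$, and apply (1):
$$J(\pi)\ge\mathcal J^*(\ell)-\delta_H\min\{\ell/H,2\}-4\xi .$$
The middle term vanishes if $H\le R$. If $H>R$, it is at most $\min\{\ell/R^3,2/R^2\}\le\varepsilon/4$.

In all cases $\mathcal J^*(\ell)-\varepsilon/2\le J(\pi)\le\mathcal J^*(\ell)$, and the returned estimate is within $\xi$ of $J(\pi)$. □

**Corollary 5.7.** *Assume SETH. For ECD planning with a terminating action, a pair $\alpha,\beta\ge0$ is achievable if and only if $\beta\ge1/3$ and $\alpha+2\beta\ge1$.*

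*Proof.* Necessity is Theorem 4.2. For sufficiency, Theorem 5.6 covers $\beta\ge1/2$ directly. For $1/3\le\beta\le1/2$, bound the minimum by the geometric mean with weights $3-6\beta$ and $6\beta-2$. This gives $R(\ell,\varepsilon)\le\ell^{1-2\beta}\varepsilon^{-\beta}\le\ell^\alpha\varepsilon^{-\beta}$. □

*Remark 5.8* (Significance). Theorem 5.6 gives the same output guarantee as Lemma 5.3 of Svoboda et al. (2024), including exact compliance with the budget. For inverse-polynomial $\varepsilon$, it runs in polynomial time even for the exponentially large budgets of their Lemma 4.1.

## 6. Concluding remarks

Under SETH, and up to factors polynomial in the input length, we have determined all achievable exponents of $\ell$ and $1/\varepsilon$ for ECD planning with termination. Convexity of the Lagrangian value explains both bounds. It leaves room for a signal of size about $\ell/H^3$ at time scale $H$, and it makes the error from blurring time quadratic.

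Two questions remain open. (a) Our hard instances have $\ell\le\varepsilon^{-1/2}$. We do not know whether $\varepsilon^{-1/2}$ is still necessary when the budget is promised to be much larger. (b) Our algorithm uses the ellipsoid method, so its polynomial factor is large. A combinatorial algorithm with the same exponents would be more useful in practice.

## A. Proof of Proposition 4.4

**Part (a).** We adapt the rare-transition argument of Yang et al. (2021) and Alur et al. (2022). A learner that is PAC-MDP with ECD (Svoboda et al., 2024, Definition 3.3) outputs a policy after each simulator call. With probability at least $2/3$, at most $N$ of its outputs fail to be $\varepsilon$-optimal, where $N$ does not depend on the transition probabilities.

Take states $s_0,s_1,s_2$ and one absorbing target. In $s_0$, action $i\in\{1,2\}$ leads to the target or to $s_i$, each with probability $1/2$. In the MDP $\mathcal M_i$, state $s_i$ is absorbing. Under both actions, $s_{3-i}$ moves to the target with probability $\eta$ and otherwise stays where it is.

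A policy that first plays $3-i$ with probability $x$ has ECD $\frac12+\frac x2(1+1/\eta)$ in $\mathcal M_i$. It meets the budget $\ell=1$ only if $x<\eta$. So for $\eta<1/2$, no policy meets the budget in both MDPs.

The learner's first $2N+1$ iterations in the two MDPs can be coupled to agree with probability at least $1-(2N+1)\eta$. When they agree, more than $N$ outputs violate the budget in one of the MDPs. For small $\eta$, the two failure probabilities therefore sum to more than $2/3$, a contradiction.

**Part (b).** Given a 3-CNF formula, take the MDP with initial state $w_1$ from the proof of Theorem 4.2, and put $\eta=1/(512\mu H^2)$. Redirect the action $\bot$ and every transition into the sink to a new state $z$. Under all actions, $z$ moves to a state $z'$ with probability $\eta$ and to an absorbing sink otherwise. Under all actions, $z'$ moves to the target with probability $\eta/(H+1)$ and otherwise stays where it is.

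In a new initial state, the action *play* leads to $w_1$ with probability $1/H$ and to the target otherwise. Fix a continuation from $w_1$, and let $J,C$ be its values in the original MDP. Let $\vartheta$ be the time it takes to reach the target or $z$. Then $\mathbb E\vartheta\le H$. Conditioned on entering $w_1$, the ECD in the new MDP is
$$C+J+\eta\,\mathbb E\Big[\vartheta+2+\frac{H+1}{\eta};\ z\text{ is reached}\Big]=H+1-(HJ-C)+\chi,\qquad0\le\chi\le2H\eta.$$

Put $y=2-\omega/2-\omega/(16H^2)$. By Lemma 4.1(i), if the formula is satisfiable, then some policy starting with *play* has ECD at most $y+2\eta$. Otherwise, every such policy has ECD at least $y+\omega/(16\mu H^2)\ge y+8\eta$. Compute a rational $\ell\in[y+3\eta,y+7\eta]\subset[1,2]$.

Every other initial action leads to the sink with probability $3/4$. With probability $1/4$, it leads to a state that, under all actions, enters the target with probability $1/(4\ell-1)$ per step and otherwise stays where it is. This option has reachability probability $1/4$ and ECD exactly $\ell$, so a policy within budget always exists.

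If the formula is satisfiable, then $\mathcal J^*(\ell)\ge1-1/H\ge7/8$. If it is not, any positive probability on *play* violates the budget, so $\mathcal J^*(\ell)=1/4$. An estimate within $1/4$ separates the two cases. □
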